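# Sharp Rates for Wasserstein Generative Conditional Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conditional generator can be trained by matching two joint distributions in Wasserstein distance. Liu, Zhou, Jiao and Huang (2021) state that ReLU generators trained in this way converge at the rate $n^{-1/s}$ on data of Minkowski dimension $s$. We determine, up to logarithmic factors, the smallest error that can be guaranteed for all near-minimizers of their objective, as a function of $n$, $s$ and the dimensions $d$ and $q$ of the predictor and the response. In fixed dimensions it is $n^{-1/(s+2)}$. No choice of discriminator, number of noise draws or positive optimization tolerance improves it, in contrast with unconditional generation. For fully connected generators the ambient dimensions necessarily enter, and a high-dimensional response slows the rate to $n^{-1/(2s+2)}$. When $s\le d$, the barrier $n^{-1/(s+2)}$ holds for every continuous activation function and hidden layout. A generator with a scalar bottleneck attains this rate for all $q$.

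**Keywords:** Conditional generator; Lower bounds; Minkowski dimension; Neural networks; Wasserstein distance.

## 1 Introduction

Many questions about a response $Y\in\mathbb R^q$ and a predictor $X\in\mathbb R^d$ can be answered by simulation, once one can draw from the law of $Y$ given $X$. A conditional generator supplies such draws in the form $G(\eta,x)$, where $\eta$ is noise with a known law. Liu et al. (2021) estimate $G$ by making the sample $(X_i,G(\eta_i,X_i))$ close to the data $(X_i,Y_i)$ in Wasserstein distance.

For a ReLU generator of width $W$ and depth $L$ with $W^2L\asymp qn$, they state the error bound $C(d+q)^{1/2}n^{-1/s}$. Here $s$ is $d+q$, or the Minkowski dimension of the support. They leave open whether the ambient dimension can be removed from the prefactor.

For unconditional generation, the exponent $1/s$ is established. Huang et al. (2022) obtain it when the noise is integrated out or sampled often enough; see also Chakraborty and Bartlett (2024). An earlier analysis by Chen et al. (2020) gave the exponent $1/(s+2)$, with $s$ the ambient dimension.

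For conditional Wasserstein training, Haas and Richter (2020) and Song et al. (2023) prove upper bounds. Rates for the conditional laws themselves, under regularity in $x$, are studied by Bénézet et al. (2024), Tamano and Imaizumi (2026) and Park et al. (2026). Chemseddine et al. (2025) and Martino et al. (2026) show that a small joint error need not give a small conditional error. We know of no earlier work that identifies the rate of the conditional method for the joint error itself.

The rate stated by Liu et al. cannot hold for every minimizer. The interpolating generator in their appendix sends $\eta_i$ to $Y_i$ and ignores $x$. It has objective zero, yet its output is independent of $X$, so its error stays bounded away from zero when $Y=X$ is uniform on $[0,1]$. The gap in their proof is that the points $(X_i,\hat G(\eta_i,X_i))$ are symmetrized as if they were independent draws from the fitted law. This example leaves open whether a smaller generator, or more noise, would restore the rate.

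We show that neither does. First, we bound the error of fully connected generators from below, and match the bound at every width when the depth is at least three and bounded. Second, we optimize over architectures and obtain the exact polynomial dependence on $n$, $d$ and $q$. Third, we show that other activations and layouts cannot beat the exponent $1/(s+2)$ when $s\le d$. Finally, we give a layout that attains this exponent with no dependence on $q$. The obstruction is specific to conditional generation: noise can be drawn afresh, but the generator only ever sees $n$ predictors, and it can overfit them.

Section 2 defines the estimator and its error. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Method

### 2.1 Generators and the empirical objective

Let $d,q\ge1$, let $(X_i,Y_i)$, $i\le n$, be independent with law $P$, and let $P_n$ be their empirical measure. The noise is $\eta\sim N(0,I_m)$, and $P_{X,G}$ is the law of $(X,G(\eta,X))$. Norms are Euclidean.

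Let $\ell$ clip each coordinate to $[-M,M]$, where $1\le M<\infty$. The class $\mathcal G(W,L)$ consists of the maps $\ell\circ H$, where $H:\mathbb R^{m+d}\to\mathbb R^q$ is a ReLU network with at most $L$ hidden layers of width at most $W$. As in Liu et al., the weights are unrestricted.

We allow $k$ independent noise draws per observation and put
$$Q_{n,G}=\frac1{nk}\sum_{i=1}^n\sum_{l=1}^k\delta_{(X_i,G(\eta_{il},X_i))}.$$
Liu et al. take $k=1$. The value $k=\infty$ means that the noise is integrated exactly. The objective is
$$\mathcal L_n(G)=\sup_{D\in\mathcal D}\int D\,d(Q_{n,G}-P_n),$$
where $\mathcal D$ is any class of 1-Lipschitz functions that contains $0$. Thus $\mathcal L_n(G)$ lies between zero and the 1-Wasserstein distance from $Q_{n,G}$ to $P_n$.

### 2.2 The guaranteed error

Fix a tolerance $\tau>0$. Training over a class $\mathcal G$ returns some member of
$$\hat{\mathcal G}=\{G\in\mathcal G:\mathcal L_n(G)<\inf\nolimits_{\mathcal G}\mathcal L_n+\tau\}.$$
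Let $\mathcal F$ be the class of 1-Lipschitz functions bounded by 1, and let $d_{\rm BL}(\mu,\nu)=\sup_{f\in\mathcal F}\int f\,d(\mu-\nu)$. For the class of laws $\mathcal P_s$ defined below, we study
$$R(\mathcal G)=\sup_{P\in\mathcal P_s}\ \mathbb E\sup_{G\in\hat{\mathcal G}}d_{\rm BL}(P_{X,G},P),$$
with an outer expectation if necessary. This is the best error bound that holds however the near-minimizer is selected.

Our upper bounds involve the discriminator only through
$$\mathcal E_1=\sup_{f\in\mathcal F}\inf_{D\in\mathcal D}\ \sup_{\|x\|\le1,\ y\in[-M,M]^q}|f(x,y)-D(x,y)|.$$
This term vanishes for the exact Wasserstein objective. It can be made arbitrarily small with large enough 1-Lipschitz ReLU discriminators.

## 3 Non-asymptotic error analysis

Fix $s>2$ and $K\ge2$. Let $\mathcal P_s$ be the set of laws that satisfy the following two assumptions.

**Assumption 1.** $\|X\|\le1$ and $\|Y\|\le1$.

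**Assumption 2.** For every $0<\varepsilon\le1$, the support of $P$ can be covered by at most $K\varepsilon^{-s}$ balls of radius $\varepsilon$.

Assumption 2 is a uniform version of the Minkowski dimension condition. If $s=d+q$ and $K$ is large enough, it follows from Assumption 1.

Throughout, $s\le d+q$ and $n\ge n_0$. The positive constants $n_0,c,C$ depend only on $(s,K,m)$. In particular, they do not depend on $d,q,k,\tau,M$ or $\mathcal D$.

### 3.1 Non-asymptotic error bounds

Write
$$w=WL,\qquad \alpha(w)=\min\{(q/w^2)^{1/s},\ w^{-1/s}\}.$$

**Theorem 3.1.** *For all $W\ge16$, $L\ge2$, $1\le k\le\infty$, $\tau>0$ and every $\mathcal D$,*
$$R(\mathcal G(W,L))\ge c\,\frac{\alpha(w)}{\log^2w}+c\min\Big\{1,\sqrt{\frac{w(w+d)}{n}}\Big\}.$$

At the size $W^2L\asymp qn$ prescribed by Liu et al., the second term is a constant.

**Theorem 3.2.** *Let $W\ge16$ and $L\ge3$, and suppose that $M\ge3$ or $q\le W$. Then for all $1\le k\le\infty$,*
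$$R(\mathcal G(W,L))\le C\Big\{\alpha(W)+\sqrt{\frac{w(w+d)}{n}}\Big\}\log^{3/2}n+\tau+2\mathcal E_1 .$$

Apart from $\tau+2\mathcal E_1$, the two theorems determine $R$ up to logarithms whenever the depth is at most a power of $\log n$. Optimizing over all widths and depths leads to the rate
$$\varepsilon_n=\min\Big\{1,\ \ \Big(\frac qn\Big)^{\frac1{s+2}}\vee\Big(\frac{d^2q}{n^2}\Big)^{\frac1{s+4}},\ \ n^{-\frac1{2s+2}}\vee\Big(\frac dn\Big)^{\frac1{s+2}}\Big\}.$$

**Corollary 3.3.** *If $M\ge3$ and $\tau+\mathcal E_1\le\varepsilon_n$, then for all $1\le k\le\infty$,*
$$c\,\varepsilon_n/\log^2n\ \le\ \inf_{W\ge16,\ L\ge2}R(\mathcal G(W,L))\ \le\ C\varepsilon_n\log^{3/2}n .$$
*The lower bound needs neither hypothesis.*

The main regimes are as follows.

| Regime | Order of $\varepsilon_n$ |
|---|---|
| $d$ and $q$ fixed | $n^{-1/(s+2)}$ |
| $d$ fixed, $q\le n^{s/(2s+2)}$ | $(q/n)^{1/(s+2)}$ |
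| $d$ fixed, $q\ge n^{s/(2s+2)}$ | $n^{-1/(2s+2)}$ |
| $q$ fixed, $n^{s/(2s+4)}\le d\le n$ | $(d/n)^{2/(s+4)}$ |

For arbitrary bounded data with $d+q\ge3$, the rate of the method is therefore $n^{-1/(d+q+2)}$.

**Remark.** The loss is due to the estimator. Suppose $d\le s-2$, which includes the case $s=d+q$ with $q\ge2$. Cut the predictor space into cubes of side $h=n^{-1/s}$. Given $x$, return a uniformly chosen training response from its cube, or $0$ if the cube is empty.

Let $p_j$ and $\hat p_j$ be the true and empirical masses of the cubes. The resulting joint law is within $Ch+\sum_j|\hat p_j-p_j|$ of $P_n$, and the sum has mean at most $C\sqrt{h^{-d}/n}\le Ch$. Also, $\mathbb E\,d_{\rm BL}(P_n,P)\le Cn^{-1/s}$ on $\mathcal P_s$ (Dudley, 1969). This sampler thus has error at most $Cn^{-1/s}$ for every $q$.

### 3.2 How far the curse of dimensionality can be mitigated

Corollary 3.3 shows that the ambient dimensions cannot be removed for the networks of Liu et al. We now consider other architectures.

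Let $\mathcal H$ be a nonempty class of continuous maps $\mathbb R^{m+d}\to\mathbb R^q$ that is closed under composition with affine maps on either side. Every network class with continuous activations and unrestricted affine first and last layers has this property. Let $\psi$ be continuous and nondecreasing, with $\psi(0)=0$ and $\psi(\pm\infty)=\pm1$, and apply it coordinatewise. Examples are $\tanh$ and clipping at $M=1$.

**Theorem 3.4.** *If $s\le d$, then for every such $\mathcal H$ and $\psi$, and all $k$, $\tau$ and $\mathcal D$,*
$$R(\psi\circ\mathcal H)\ge c\,n^{-1/(s+2)}.$$

Let $\mathcal B(W,U)$ be the class of generators $\ell\circ\gamma\circ\phi$. Here $\phi:\mathbb R^{m+d}\to\mathbb R$ and $\gamma:\mathbb R\to\mathbb R^q$ each have one hidden ReLU layer, with $W$ and $U$ units respectively.

**Theorem 3.5.** *Let $h=n^{-1/(s+2)}+(d/n)^{1/3}$, $W=\lceil6/h\rceil$ and $U=\lceil220Kh^{-s}\rceil$. For all $q$, $k$ and $M\ge1$,*
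$$R(\mathcal B(W,U))\le C\,(h\log^{3/2}n+\tau+\mathcal E_1).$$

So when $s\le d\le n^{(s-1)/(s+2)}$, the bottleneck generator attains the bound of Theorem 3.4 up to logarithms, with a prefactor free of $d$ and $q$. It does so although it has more than $qU$ free parameters, a number that may far exceed $n$.

## 4 Discussion

A generator must be large to represent all laws in $\mathcal P_s$, and a large generator can make its training output unrepresentative of its actual output. The balance of these two effects determines the rate.

Our lower bounds concern the worst near-minimizer and the worst law, which may depend on $n$, $\tau$ and the architecture. They limit every guarantee that rests on approximate minimization of the objective alone. They do not say which solution a particular algorithm selects, and they do not cover classes with constrained weights. The case $\tau=0$, in which minimizers need not exist, and the exact logarithmic factors remain open.

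# Appendices

## A An overview of the error analysis

The lower bounds use two families of laws. The first is too rich for a small generator to approximate (Lemma B.5). In the second, the predictors lie so close together that the discriminator hardly separates them. A large generator does separate them, and reproduces the observed responses by favouring predictor values that happen to be overrepresented (Lemma B.6).

For the upper bounds we decompose the error. Let $P\in\mathcal P_s$ have support $A$, and let $0<h\le1$. Choose $A_h\subset A$, with at most $Kh^{-s}$ points, such that every point of $A$ is within $2h$ of $A_h$. Let $\mathcal F_h\subset\mathcal F$ consist of the functions
$$f(z)=\min\Big\{1,\ \min_{a\in A_h}(v_a+\|z-a\|)\Big\},\qquad v_a\in h\mathbb Z\cap[-1,2].$$
Building the test functions from the simpler of two supports is the device of Hundrieser et al. (2024).

We have $\log|\mathcal F_h|\le Kh^{-s}\log(4/h)$. Each $f\in\mathcal F_h$ equals 1 where $\|y\|\ge3$. Hence clipping $y$ at a level of at least 3, in any orthonormal coordinates, does not change $f$. Put
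$$\mathcal E_2=\inf_{\mathcal G}\mathcal L_n,\qquad \mathcal E_3=\max_{f\in\mathcal F_h}\int f\,d(P_n-P),\qquad \mathcal E_4(G)=\max_{f\in\mathcal F_h}\int f\,d(P_{X,G}-Q_{n,G}).$$

**Lemma A.1.** *For every $G\in\hat{\mathcal G}$,*
$$d_{\rm BL}(Q_{n,G},P_n)\le\tau+2\mathcal E_1+\mathcal E_2,\tag{A.1}$$
$$d_{\rm BL}(P_{X,G},P)\le5h+\tau+2\mathcal E_1+\mathcal E_2+\mathcal E_3+\mathcal E_4(G).\tag{A.2}$$
*Moreover, $\mathbb E\mathcal E_3\le\sqrt{2Kh^{-s}\log(4/h)/n}$.*

*Proof.* Inequality (A.1) follows by approximating each $f\in\mathcal F$ from $\mathcal D$.

Given $g\in\mathcal F$, take $v_a=h\lceil g(a)/h\rceil$. The resulting $f$ satisfies $f\ge g$ everywhere and $f\le g+5h$ on $A$. So $\int g\,d(P_{X,G}-P)\le5h+\int f\,d(P_{X,G}-P)$. Inserting $Q_{n,G}$ and $P_n$ gives (A.2).

The last claim is the maximal inequality for finitely many bounded functions. ∎

## B Supporting lemmas and proofs

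### B.1 Facts about networks

A *curve* is a continuous piecewise linear map $\mathbb R\to\mathbb R^r$ that is constant before its first and after its last breakpoint. We use four known results.

**(F1)** (Yang et al., 2022, Lemma 3.1.) Let $W\ge7r+1$ and $L\ge2$. A curve with at most $(W-r-1)\lfloor\frac{W-r-1}{6r}\rfloor\lfloor L/2\rfloor+2$ breakpoints is a ReLU network of width $W$ and depth $L$.

For $W\ge8r$, this allows $W^2\lfloor L/2\rfloor/(48r)$ breakpoints. A single hidden layer allows $W$ breakpoints for any $r$. So depth 2 always allows $c\max\{W^2/r,W\}$ breakpoints.

**(F2)** (Bartlett et al., 2019.) The scalar ReLU networks on a fixed directed acyclic graph with $p$ parameters and $l$ layers have pseudo-dimension at most $Cpl\log p$.

**(F3)** (Haussler, 1995.) Let a class of $[0,b]$-valued functions have pseudo-dimension $v$. For every probability measure $\mu$ and $0<\varepsilon\le b$, it has an $\varepsilon$-cover in $L^1(\mu)$ of size at most $e(v+1)(2eb/\varepsilon)^v$.

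**(F4)** (van der Vaart and Wellner, 1996, Theorem 2.6.4 and Corollary 2.2.8.) Let a class of sets have VC dimension $V\ge1$, and let $\omega_i$ be independent random signs. For any points $x_i$, we have $\mathbb E\sup_\Gamma|\sum_{i\le J}\omega_i1_\Gamma(x_i)|\le C\sqrt{VJ}$, where $\Gamma$ ranges over the class.

**Lemma B.1.** *Consider the networks $\mathbb R^p\to\mathbb R^r$ of width $W$ and depth $L$, clipped at a fixed level of at most 3. Put $V=w(w+p+r)$. For every probability measure $\mu$ and $0<\varepsilon\le1$, they have an $\varepsilon$-cover for the distance $\int\|G-G'\|\,d\mu$ of log-size at most $CV\log V\log(2r/\varepsilon)$.*

*Proof.* Supply the coordinate vector $e_j\in\mathbb R^r$ as an extra input. Then
$$G_j+3=\sum_{l=1}^r\big(G_l+3-6(1-e_{j,l})\big)_+ .$$
The right side is a scalar network on a graph with $O(L)$ layers and $O(W(w+p+r))$ parameters. By (F2), the functions $(u,j)\mapsto G_j(u)+3$ have pseudo-dimension at most $CV\log V$. Apply (F3) at accuracy $\varepsilon/r$ to the product of $\mu$ and the uniform law of $j$. ∎

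**Lemma B.2.** *Suppose a class of functions $F(\eta,x)$ is bounded by $b$ and, for every probability measure $\mu$, has an $\varepsilon$-cover in $L^1(\mu)$ of log-size at most $\Lambda$. Then for all $1\le k\le\infty$,*
$$\mathbb E\sup_F\Big\{\mathbb EF(\eta,X)-\frac1{nk}\sum_{i,l}F(\eta_{il},X_i)\Big\}\le2\varepsilon+2b\sqrt{2\Lambda/n}.$$

*Proof.* Jensen's inequality reduces the claim to $k=1$. Symmetrize, pass to a cover for the empirical measure, and apply Massart's finite class lemma. ∎

We use Lemma B.2 only for classes with a finite-dimensional Borel parametrization, so measurability causes no difficulty.

The next lemma combines bit extraction (Bartlett et al., 1998) with a slab construction in the style of Baum (1988).

**Lemma B.3.** *Let $W\ge16$ and $L\ge2$. There is a set of at least $cw(w+d)$ points in $\mathbb R^d$ on which every $\{0,1\}$-valued function is computed by a network of width $W$ and depth $L$.*

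*Proof.* Put $\beta=\max\{1,\lfloor L/4\rfloor\}$. We first build a decoder that returns the $u$-th binary digit of $a$, for integers $0\le a<2^\beta$ and $1\le u\le\beta$. None is needed if $\beta=1$. Otherwise start from $\sigma=0$, and for $t=\beta,\dots,1$ set
$$b=(a-2^{t-1}+1)_+-(a-2^{t-1})_+,\qquad a\leftarrow a-2^{t-1}b,\qquad\sigma\leftarrow\sigma+(b-|u-t|)_+ .$$
Each round takes two layers of width at most 7, and the final $\sigma$ is the required digit. At least $\max\{2,L/2\}$ layers remain for computing $(a,u)$. We do this in two ways.

First take the points $(i+u/(2\beta))e_1$ with $1\le i\le N$ and $1\le u\le\beta$. For arbitrary codes $a_i$, there is a curve in $\mathbb R^2$ with $2N$ breakpoints that equals $(a_i,2\beta(t-i))$ for $t\in[i,i+\frac12]$. By (F1) we may take $N\ge cW^2L$. This gives $cw^2$ points, which suffices if $d\le2$.

If $d\ge3$, write $x=(x_1,x',x_d)$ with $x'\in\mathbb R^{d-2}$. Take the points $(i,e_j,u)$ with $1\le i\le\lfloor(W-1)/2\rfloor$, $1\le j\le d-2$ and $1\le u\le\beta$. On these points, for any $v_i\in\mathbb R^{d-2}$ and small enough $\theta>0$,
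$$\theta^{-1}\big[(x_1-i+\tfrac12+\theta\langle v_i,x'\rangle)_+-(x_1-i+\tfrac12)_+\big]=\langle v_i,x'\rangle\,1\{x_1\ge i\}.$$
Summing over $i$ produces arbitrary codes $a_{ij}$ in one hidden layer, and one more unit carries $u$. This gives $cdw$ points. Take the larger of the two sets. ∎

### B.2 Bounding the error from below

**Lemma B.4.** *For an integer $j\ge1$, put $J=2^{\lfloor js\rfloor}$ and $h=2^{-j-1}\lceil s\rceil^{-1/2}$, so that $h\asymp J^{-1/s}$. There are points $z_1,\dots,z_J\in\mathbb R^{\lceil s\rceil}$, of norm at most $1/2$ and at mutual distance at least $h$, with the following property. Replace each $z_i$ by at most two points within $h/4$ of it, in any Euclidean space containing $\mathbb R^{\lceil s\rceil}$. Then for every $0<\varepsilon\le1$, the new set is covered by at most $\varepsilon^{-s}$ balls of radius $\varepsilon$.*

*Proof.* Start from a cube of diameter $1/2$ with a vertex at $0$. Select nested families of dyadic subcubes, with $2^{\lfloor ls\rfloor}$ cubes at level $l$. This is possible because $\lfloor(l+1)s\rfloor-\lfloor ls\rfloor\le\lceil s\rceil$. Let the $z_i$ be the centres at level $j$.

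Suppose $2^{-l-1}<\varepsilon\le2^{-l}$. If $l\le j$, use one ball for each selected cube of level $l$. If $l>j$, use one ball for each point. In both cases at most $2^{ls}\le\varepsilon^{-s}$ balls are used. ∎

**Lemma B.5.** *Let $W\ge16$ and $L\ge2$. Some $P\in\mathcal P_s$ satisfies $d_{\rm BL}(P_{X,G},P)\ge c\,\alpha(w)/\log^2w$ for every $G\in\mathcal G(W,L)$.*

*Proof.* Place the points of Lemma B.4 in the first $\lceil s\rceil$ coordinates of $\mathbb R^{d+q}$, and put $r=\min\{q,J\}$. For $\omega\in\{\pm1\}^{J\times r}$, let $P_\omega$ be uniform on the points
$$z_i^\omega=z_i+\Big(0,\frac{h}{4\sqrt r}\,\omega_i\Big),$$
where the row $\omega_i$ occupies the first $r$ response coordinates. These laws belong to $\mathcal P_s$ and have the same predictor marginal. Since $J\ge\lceil s\rceil$, all response coordinates after the first $r$ vanish.

A nearest point to $z_i^\omega$ in the support of $P_{\omega'}$ is $z_i^{\omega'}$. If the rows $\omega_i$ and $\omega_i'$ differ in $t_i$ places, testing with the truncated distance to that support gives
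$$d_{\rm BL}(P_\omega,P_{\omega'})\ge\frac h{2J}\sum_i\sqrt{t_i/r}\ge\frac{h}{2rJ}\sum_it_i .$$
By the Varshamov–Gilbert bound, at least $e^{rJ/8}$ of these laws are at mutual distance at least $h/8$.

Suppose each of them is within $h/40$ of some $P_{X,G}$. Set all but the first $r$ outputs of these generators to zero, and clip the rest at 3. This operation is 1-Lipschitz and fixes each $P_\omega$, so the errors do not increase. The resulting generators are at mutual distance at least $3h/40$ in $L^1(P_\eta\otimes P_X)$, and at most $m+\lceil s\rceil$ of their inputs are nonzero. Lemma B.1 with $\varepsilon=h/40$ yields
$$rJ\le Cw(w+r)\log(w+r)\log(80r/h).$$

Put $u=\sqrt{rJ}$. Then $r\le u$ and $1/h\le Cu$. So either $u\le w$ or $u\le Cw\log^2u$, and in both cases $u\le C'w\log^2w$.

Choose the least $j$ for which $u>C'w\log^2w$. The supposition then fails, so some $P_\omega$ is farther than $h/40$ from every generator. Since $u$ grows by a bounded factor with $j$, we still have $u\le Cw\log^2w$. Finally, $u^2=\min\{qJ,J^2\}$ means that $J^{-1/s}=\alpha(u)$. As $\alpha$ is decreasing and $\alpha(\lambda w)\ge\alpha(w)/\lambda$ for $\lambda\ge1$, we obtain $h\ge c\,\alpha(w)/\log^2w$. ∎

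Call a finite set $E\subset\mathbb R^d$ *free* for $\mathcal G$ if, for every $\delta>0$, every map $\delta E\to\{e_1,-e_1\}$ can be approximated arbitrarily well on $\delta E$ by members of $\mathcal G$ that ignore $\eta$.

A deviation of order $\sqrt{S/n}$ on $S$ shattered points is classical; see Devroye and Lugosi (1995). The next lemma realizes such a deviation while making the objective arbitrarily small.

**Lemma B.6.** *Suppose $\mathcal G$ has a free set of $3S$ points, where $S$ is an integer with $50\sqrt n\le S\le n/144$. Then $R(\mathcal G)\ge\frac1{12}\sqrt{S/n}$ for all $k$, $\tau$ and $\mathcal D$.*

*Proof.* **The law.** Let $X$ take values in $\delta E$. Give mass $1/n$ to each of $S$ points, which we call light. Arrange the other $2S$ points in pairs, and share the remaining mass equally among them. Let $Z_j,Z_j'$ be the sample counts in pair $j$, and put $N=\sum_j\max\{Z_j,Z_j'\}$.

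The difference $Z_1-Z_1'$ is a sum of independent centred variables bounded by 1. Its variance is $\sigma^2=(n-S)/S\ge1$, and its fourth moment is at most $3\sigma^4+\sigma^2\le4\sigma^4$. Hölder's inequality gives $\sigma/2\le\mathbb E|Z_1-Z_1'|\le\sigma$. Since $\mathbb EN=\frac{n-S}2+\frac S2\mathbb E|Z_1-Z_1'|$,
$$\frac{n-S}2+\frac{\sqrt{Sn}}6\le\mathbb EN\le\frac n2+\frac{\sqrt{Sn}}2.\tag{B.1}$$

Let $Y\in\{e_1,-e_1\}$ be independent of $X$, with
$$p=\mathbb P(Y=e_1)=(\mathbb EN+S/6)/n<1 .$$
The support consists of two clusters, with $6S$ points in all. Choose $\delta$ so small that this law belongs to $\mathcal P_s$ and that $\delta E$ has diameter less than $\tau$.

**Matching the responses.** Let $n_1$ be the number of responses equal to $e_1$, and let $Z$ be the number of light points observed exactly once. Then
$$\mathbb E(n_1-N)=S/6,\qquad\mathbb EZ=S(1-1/n)^{n-1}\ge S/e.$$
Replacing one observation changes $n_1-N$ and $Z$ by at most 2 each, so both have variance at most $n$. By Chebyshev's inequality and $S\ge50\sqrt n$, the event
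$$0\le n_1-N\le S/3\le Z$$
has probability at least $1/2$.

On this event, let $\Gamma$ consist of a more frequent point from each pair, together with $n_1-N$ light points that were observed once. Exactly $n_1$ of the $X_i$ lie in $\Gamma$.

Let $G$ equal $e_1$ on $\Gamma$ and $-e_1$ on the rest of $\delta E$. Its training outputs are a permutation of $Y_1,\dots,Y_n$. Matching equal responses gives
$$\mathcal L_n(G)\le\operatorname{diam}(\delta E)<\tau$$
for every $k$. Since $\mathcal L_n\ge0$, all sufficiently close approximations of $G$ from $\mathcal G$ belong to $\hat{\mathcal G}$.

**The error.** We have $P_X(\Gamma)\le\frac12+\frac S{2n}$. Test with $-y_1$ clipped to $[-1,1]$, and use (B.1):
$$d_{\rm BL}(P_{X,G},P)\ge2\big(p-P_X(\Gamma)\big)\ge\tfrac13\sqrt{S/n}-2S/n\ge\tfrac16\sqrt{S/n}.$$
The errors of the approximations converge to that of $G$. Multiplying by the probability $1/2$ proves the lemma. ∎

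### B.3 Bounding the training error

We partition the predictors by random hyperplanes, as in Plan and Vershynin (2014). The noise is then mapped to responses by a curve, as in Yang et al. (2022) and Liu et al. (2021).

**Lemma B.7.** *Let $P\in\mathcal P_s$ and $0<h\le\log^{-3/2}n$. Almost surely there is a generator $G=\gamma\circ\phi$ with*
$$\mathcal L_n(G)\le15h\log^{3/2}n,$$
*where $\phi$ is scalar with one hidden layer of at most $6/h$ units, and $\gamma$ is a curve in the unit ball with at most $220Kh^{-s}$ breakpoints.*

*Proof.* Divide the observations into at most $Kh^{-s}$ groups, each contained in a ball of radius $h$. Let
$$T=\big\lceil1/(h\sqrt{\log n})\big\rceil\le2/(h\sqrt{\log n}),$$
and draw $T$ independent hyperplanes $\langle g_t,x\rangle+b_t=0$ with $(g_t,b_t)\sim N(0,I_{d+1})$. A *cell* is a maximal set of observations whose predictors lie on the same side of every hyperplane. A *piece* is a nonempty intersection of a cell with a group.

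The range of $\langle g_t,X_i\rangle$ over a group has mean at most $2h\sqrt{2\log n}$, and $b_t$ has density at most $(2\pi)^{-1/2}$. So a given hyperplane cuts the group with probability at most $2h\sqrt{\log n}$. A group that is cut $v$ times has at most $2^v$ pieces, and
$$\mathbb E2^v\le(1+2h\sqrt{\log n})^T\le e^4.$$
By Markov's inequality, with probability at least $1/2$ there are at most $110Kh^{-s}$ pieces in all.

For $x,x'$ in the unit ball, the angle between $(x,1)$ and $(x',1)$ has sine at least $\|x-x'\|/2$. A hyperplane therefore separates $x$ and $x'$ with probability at least $\|x-x'\|/(2\pi)$. Two predictors farther apart than $4\pi h\log^{3/2}n$ thus share a cell with probability at most $n^{-2}$. There are fewer than $n^2/2$ pairs. Hence we can fix hyperplanes, none through a sample point, that give at most $110Kh^{-s}$ pieces and cells of predictor diameter at most $4\pi h\log^{3/2}n$.

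One hidden layer with $2T+2\le6/h$ units computes, at the observed predictors,
$$\phi(\eta,x)=\sum_{t=1}^T2^t\,1\{\langle g_t,x\rangle+b_t>0\}+\kappa\,\eta^{(1)},$$
where $\eta^{(1)}$ is the first noise coordinate.

Suppose $k<\infty$. For small $\kappa>0$, the $nk$ training values of $\phi$ are distinct, and those belonging to one cell are consecutive. Divide the values of each cell into consecutive runs, with one run of length $k|I|$ for each of its pieces $I$. On that run, let $\gamma$ equal one response from $I$. Interpolate linearly between runs, which takes at most two breakpoints per piece.

Couple the generated points of each run with the observations in its piece. No mass moves farther than $4\pi h\log^{3/2}n+2h<15h\log^{3/2}n$.

If $k=\infty$, replace the runs by quantile intervals of $\eta^{(1)}$ with the same proportions. The transitions between intervals and the event $|\kappa\eta^{(1)}|\ge1/2$ can be given arbitrarily small probability. All outputs lie in the unit ball, so the same bound holds. ∎

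### B.4 Proofs of the theorems

**Proof of Theorem 3.1.** Lemma B.5 gives $R\ge c\,\alpha(w)/\log^2w$. It remains to bound $R$ from below by the second term.

The set in Lemma B.3 is free for $\mathcal G(W,L)$: if $\varphi$ computes a labelling, use $(2\varphi(x/\delta)-1)e_1$. Let $S_*$ be the integer part of one third of its size. If $S_*\ge50\sqrt n$, apply Lemma B.6 with $S=\min\{S_*,\lfloor n/144\rfloor\}$.

Otherwise $w(w+d)\le C\sqrt n$. Since $\alpha(w)\ge w^{-2/s}$ and $s>2$,
$$\frac{\alpha(w)}{\log^2w}\ge\frac cw\ge c\,n^{-1/4}\ge c\sqrt{\frac{w(w+d)}n},$$
so the first term already dominates the second. ∎

**Proof of Theorem 3.2.** Put $h=C_1\alpha(W)$ for a large constant $C_1$. Since $d_{\rm BL}\le2$, we may assume $h\log^{3/2}n\le1$ and $w(w+d)\le n$. We have
$$1/h\le W/C_1,\qquad h^{-s}=C_1^{-s}\max\{W^2/q,W\}.$$
By (F1), the generator of Lemma B.7 lies in $\mathcal G(W,3)$ once $C_1$ is large enough. Thus $\mathcal E_2\le15h\log^{3/2}n$. Also $h^{-s}\le W^2$, so $\mathbb E\mathcal E_3\le CW\sqrt{\log n/n}$.

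To bound $\mathcal E_4$, we show that the functions $f(x,G(\eta,x))$ with $f\in\mathcal F_h$ can be written using networks with at most $CW$ outputs. This is clear if $q\le W$.

If $q>W$, then $M\ge3$ and $h^{-s}\le W$, so $q'=|A_h|+W+1\le CW$. We may suppose $q>q'$. Let $E_0$ be the span of the response parts of $A_h$, and fix a subspace $E\supset E_0$ of dimension $q'$. The range of a network $H$ of width $W$ spans at most $W+1$ dimensions. Hence some orthogonal map $O$ fixes $E_0$ pointwise and carries this range into $E$. Then
$$f(x,\ell(H))=f(x,H)=f(x,OH)\qquad\text{for all }f\in\mathcal F_h.$$
In orthonormal coordinates of $E$, the map $OH$ is a network of width $W$ and depth $L$ with $q'$ outputs.

In either case, the outputs may be clipped at 3 without changing $f$. By Lemma B.1 and the bound on $|\mathcal F_h|$, the functions $f(x,G(\eta,x))$ have $h$-covers of log-size at most $Cw(w+d)\log^2n$. Lemma B.2 gives
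$$\mathbb E\sup_G\mathcal E_4(G)\le2h+C\sqrt{w(w+d)/n}\,\log n .$$
Insert these bounds in (A.2). ∎

**Proof of Corollary 3.3.** For $0<\varepsilon<1$, the inequality $\alpha(w)\le\varepsilon$ holds exactly when
$$w\ge w_\varepsilon=\min\{\sqrt q\,\varepsilon^{-s/2},\ \varepsilon^{-s}\}.$$
Substituting each of the two expressions shows that $\max\{w_\varepsilon^2,dw_\varepsilon\}\le n\varepsilon^2$ holds exactly when $\varepsilon\ge\varepsilon_n$. Therefore every $w$ satisfies
$$\max\{\alpha(w),\sqrt{w(w+d)/n}\}\ge\varepsilon_n.$$
Theorem 3.1 now gives the lower bound if $w\le n$, and it gives $R\ge c$ if $w>n$.

The upper bound is trivial if $\varepsilon_n=1$. Otherwise apply Theorem 3.2 with $L=3$ and $W=16\lceil w_{\varepsilon_n}\rceil$. ∎

**Proof of Theorem 3.4.** Let $\mathcal C$ be the class of sets $\{x:H_1(0,x)>0\}$ with $H\in\mathcal H$, and let $V\ge1$ be its VC dimension. By affine closure, $\mathcal C$ contains $\{x:H_1(\eta,x)>t\}$ for all $\eta$ and $t$. Put $S=\lceil n^{s/(s+2)}\rceil$. For $n\ge n_0$, this lies between $50\sqrt n$ and $n/144$.

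Suppose $V\ge3S$. A shattered set is free, as is seen from the generators $\psi(\lambda(H_1(0,x/\delta)-t))e_1$ with small $t>0$ and large $\lambda$. Lemma B.6 gives the claim.

Suppose instead that $V<3S$. Place the points of Lemma B.4 in $\mathbb R^d$, and put $x_i^\pm=z_i\pm\frac h4e_1$. These $2J$ points are at mutual distance at least $h/2$. For $\omega\in\{\pm1\}^J$, let $P_\omega\in\mathcal P_s$ be uniform on the points $(x_i^\pm,\pm\omega_ie_1)$.

The function $f(x_i^\pm,y)=\mp\frac h4\omega_iy_1$, defined for $y\in[-1,1]^q$, is 1-Lipschitz and extends to a member of $\mathcal F$. Writing $g(x)=\mathbb EG_1(\eta,x)$, we obtain
$$d_{\rm BL}(P_{X,G},P_\omega)\ge\frac h4\Big[1-\frac1{2J}\sum_i\omega_i\big(g(x_i^+)-g(x_i^-)\big)\Big].$$
Since $G_1=-1+\int_{-1}^11\{\psi(H_1)>t\}\,dt$, the function $g$ is an average of functions $2\cdot1_\Gamma-1$ with $\Gamma\in\mathcal C$. By (F4), for uniformly random $\omega$, the supremum over $G$ of the normalized sum has mean at most $C\sqrt{V/J}$.

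Take the least $j$ for which this bound is at most $1/2$. Then $J\le CV$, and for some $\omega$ every generator has error at least $h/8\ge cV^{-1/s}\ge cn^{-1/(s+2)}$. ∎

**Proof of Theorem 3.5.** We may assume $h\log^{3/2}n\le1$. Lemmas B.7 and A.1 give $\mathcal E_2+\mathbb E\mathcal E_3\le Ch\log^{3/2}n$. To bound $\mathcal E_4(G)$, we replace the curve by one described through points of the support, at a cost proportional to its distance from the support.

Let $\mathcal Y_h$ be the set of response parts of $A_h$, and put $\rho(y)=\min\{2,\operatorname{dist}(y,\mathcal Y_h)\}$. Then $\rho-1\in\mathcal F$, and $\rho\le2h$ on the data. By (A.1), every $G\in\hat{\mathcal G}$ satisfies
$$\int\rho\,dQ_{n,G}\le2h+\tau+2\mathcal E_1+\mathcal E_2.\tag{B.2}$$

**Simplifying the curve.** Let $u_*$ be the least integer with $2^{u_*}h\ge2$, and write $\bar\gamma=\ell\circ\gamma$. We claim that $\mathbb R$ splits into at most $U'=\lceil CU\log n\rceil$ intervals with the following property. On each interval there are $a,b\in\mathcal Y_h$, a number $\xi\in\{h,2h,\dots,2^{u_*}h\}$, and an affine function $\lambda$ with values in $[0,1]$, such that
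$$\min\big\{2,\ \|\bar\gamma(t)-(1-\lambda(t))a-\lambda(t)b\|\big\}\le\xi\le h+2\rho(\bar\gamma(t)).\tag{B.3}$$

The map $\bar\gamma$ is constant on two outer rays. On each, let $a=b$ be a nearest point of $\mathcal Y_h$, and let $\xi$ be the least allowed value that is at least $\rho(\bar\gamma)$.

The rest of the line consists of at most $U+1$ compact intervals on which $\gamma$ is affine. In one of them, let $[t_-,t_+]$ be the convex hull of the set where $\|\bar\gamma\|\le3$. Outside this hull $\rho(\bar\gamma)=2$, so $\xi=2^{u_*}h$ works with any $a$ and $b$.

Since $M\ge1$, at most nine coordinates are clipped at $t_-$, and at most nine at $t_+$. The other coordinates are unclipped throughout $[t_-,t_+]$. Hence this interval splits into at most 37 subintervals on which $\bar\gamma$ is affine.

In such a subinterval, for $0\le u<u_*$, let $I_u$ be the convex hull of the set where $\rho(\bar\gamma)\le2^uh$. Put $I_{-1}=\emptyset$. On $I_u\setminus I_{u-1}$, which consists of at most two intervals, take $\xi=2^uh$. Let $a$ and $b$ be points of $\mathcal Y_h$ nearest to the values of $\bar\gamma$ at the two ends of $I_u$, and let $\lambda$ run from 0 to 1 along $I_u$. If $I_u$ is a single point, take $\lambda=0$.

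Convexity of the norm gives the left inequality in (B.3). The right one is clear for $u=0$, and for $u\ge1$ it holds because $\rho(\bar\gamma)>\xi/2$ outside $I_{u-1}$. Outside $I_{u_*-1}$, take $\xi=2^{u_*}h$. Since $u_*\le C\log n$, the claim follows.

**A scalar class.** For $f\in\mathcal F_h$, define
$$F(\eta,x)=f\big(x,(1-\lambda)a+\lambda b\big)+\xi,$$
with $a,b,\xi,\lambda$ evaluated at $t=\phi(\eta,x)$. By (B.3),
$$f(x,G)\le F\le f(x,G)+2h+4\rho(G).\tag{B.4}$$

Number the triples $(a,b,\xi)$ by positive integers $\iota\le CU^2\log n$, and set $\zeta(t)=2\iota(t)+\lambda(t)$. For fixed $f$, the value $F$ is a fixed function of $x$ and $\zeta(\phi(\eta,x))$. This function is 6-Lipschitz in its second argument on $\bigcup_\iota[2\iota,2\iota+1]$, because $\|a-b\|\le2$ and $-1\le F\le5$.

On any finite set, $\zeta$ agrees with a curve that has at most $2U'$ breakpoints. So on any finite set of inputs, $\zeta\circ\phi$ agrees with a scalar ReLU network with hidden widths $W$, $2$ and $2U'$. By (F2), these functions have pseudo-dimension at most $C(dW+U')\log n$.

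By (F3) and the bound on $|\mathcal F_h|$, the functions $F$ have $6h$-covers of log-size at most $C(dW+U')\log^2n$. Let $\Delta$ be the supremum in Lemma B.2 for this class. Since $dW+U\le Cnh^2$,
$$\mathbb E\Delta\le Ch+C\sqrt{(dW+U\log n)/n}\,\log n\le Ch\log^{3/2}n.$$

Finally, (B.4) gives
$$\mathcal E_4(G)\le\Delta+2h+4\int\rho\,dQ_{n,G}.$$
Combining this with (B.2) and (A.2) proves the theorem. ∎
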